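# Non-convex online learning beyond algorithmic equivalence: the exact competitive ratio of gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient descent (OGD) on reparameterized convex losses $f_t\circ q$ has no regret when the metric $H=(J_qJ_q^\top)^{-1}$ is a Hessian, because it then imitates mirror descent. We ask what OGD guarantees otherwise, and determine its competitive ratio for every smooth bijective reparameterization. The answer depends on an integrating factor, a positive function $\lambda$ for which $\lambda H$ is a Hessian. Without constraints the ratio is exactly $\sup\lambda/\inf\lambda$, and the worst loss sequence is a Carnot cycle. We also give the exact value on every compact convex domain. If no integrating factor exists, OGD can be forced to lose a constant in every round of *noiseless* linear regression, under any bounded step size rule. The obstruction extends to overparameterized models, including two-layer linear networks and matrix factorization. There, correctly labelled examples amplify an error $\rho$ to a constant in $\Theta(1/(\eta\rho^2))$ rounds at step size $\eta$.

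## 1 Introduction

Many non-convex losses are convex functions of a model's output, and are non-convex only through the map $q$ from parameters to outputs. Gradient descent is run on the parameters with no knowledge of this structure. One would like to know how much of convex learning theory it inherits.

Amid and Warmuth [2, 3] showed that gradient flow on $f\circ q$ is a mirror flow on $f$ whenever

$$(J_qJ_q^\top)^{-1}=\nabla^2R \tag{1}$$

for a regularizer $R$. Ghai, Lu and Hazan [7] carried this equivalence to discrete time and obtained $O(T^{2/3})$ regret. Barakat et al. [5] improved the bound to $O(\sqrt T)$. They also gave a map that violates (1) and for which the regret is linear.

### 1.1 The Competitive Ratio Question

Condition (1) fails for maps as common as the softmax, and linear regret says little about what happens then. It does not distinguish a learner that pays one percent more than the best fixed decision from one that errs forever on perfectly consistent data. We therefore ask:

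> For a given $q$, what is the least $\alpha$ such that the loss of OGD is at most $\alpha$ times the loss of any fixed decision, up to $o(T)$?

### 1.2 Statement of Results

We answer this question exactly (Theorem 1). On a compact domain there are three regimes.

| Metric $H=(J_qJ_q^\top)^{-1}$ | Competitive ratio | Worst total loss on noiseless data |
|---|---|---|
| $H$ is a Hessian | $1$ | $O(1)$ |
| $\lambda H$ is a Hessian, $\lambda$ not constant | finite and larger than $1$ | $O(1)$ |
| no such $\lambda$ exists | $\infty$ | $\Omega(T)$ |

In the middle regime, the ratio is the largest factor by which $\lambda$ varies along a connected piece of a Bregman sphere. For $q(u)=(1+\|u\|^2)u$ on the unit ball, it equals $2^{1/3}$. The softmax also lies in the middle regime, but a softmax together with one ordinary bias parameter lies in the last.

Theorem 2 gives the last column. It implies that some bounded step size rule removes the regret of OGD if and only if $\lambda$ exists. Theorem 3 extends the instability to overparameterized models and gives matching bounds on its speed.

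### 1.3 Related Works

The role of the Hessian condition in continuous time is studied in [8, 11]. Ahunbay [1] and Soleymani, Farina and Jaillet [14] show that OGD has no regret against deviations that are gradient fields, and that circulation causes linear regret. The case of ratio $1$ is essentially contained in these works and [5]. Our Lemmas 5 and 6 are weighted versions of their two arguments.

Azulay et al. [4] introduced time warping, which rescales the metric into a Hessian, to compute the implicit bias of linear networks. Vega et al. [15] study the convergence of such flows. We show that on compact domains the existence of this rescaling characterizes finite competitiveness, and that its size gives the exact ratio.

Multiplicative regret is a standard notion [10]. Pedramfar et al. [13] determine the best factor that efficient algorithms achieve on tilted convex losses. Their barrier is computational, whereas ours is a geometric property of one algorithm.

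The geometric ideas are classical. Carathéodory [6] related integrating factors to reachability in thermodynamics, and the same idea appears in demand theory as Ville cycles [9]. Our planar argument computes a Poincaré–Lyapunov constant, and the linear algebra in Lemma 4 appears in Milnor [12].

## 2 Preliminaries

### 2.1 Notation

All norms are Euclidean, $s_\pm=\max(\pm s,0)$, and $\Pi$ is Euclidean projection. The Bregman divergence is $D_R(y\|x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle$. For a smooth map $q$ into $\mathbb R^d$ whose Jacobian $J$ has rank $d$, put

$$M=JJ^\top,\qquad H=M^{-1},\qquad J^+=J^\top H .$$

For a function $F$ of the parameter $u$ and a vector $v\in\mathbb R^d$, write $\partial_vF=dF(J^+v)$. When $q$ is bijective, we also regard $F$ as a function of $x=q(u)$, and $\partial_v$ is the usual derivative in $x$.

Given a comparator $x^*$, we write $z=x-x^*$ and define the one-form

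$$\omega(v)=\langle Hz,v\rangle .$$

Constants may depend on $q$ and its domain, but never on the horizon or the step size.

### 2.2 Competitive Online Optimization

In round $t$ the learner picks $u_t\in\mathcal K'$ and pays $f_t(x_t)$, where $x_t=q(u_t)\in\mathcal K$. A loss $f_t:\mathbb R^d\to[0,\infty)$ is *admissible* if it is convex and 1-Lipschitz.

A number $\alpha\ge1$ is *achievable* if there are constant step sizes $\eta=\eta(T)\in(0,1]$ with which OGD satisfies, for each $x^*\in\mathcal K$,

$$\sup_{f_1,\dots,f_T\text{ admissible}}\ \sum_{t=1}^T\big(f_t(x_t)-\alpha f_t(x^*)\big)\le o(T).$$

A *clean example* for the target $x^*$ is a square loss $f_t(x)=\frac12\langle a_t,x-x^*\rangle^2$ with $\|a_t\|\le1$.

### 2.3 Assumptions

**Assumption 1.** We have $d\ge2$. The sets $\mathcal K,\mathcal K'\subset\mathbb R^d$ are either both compact and convex with nonempty interior, or both equal to $\mathbb R^d$. The map $q$ is a $C^\infty$ diffeomorphism between neighborhoods of them, with $q(\mathcal K')=\mathcal K$. On $\mathcal K'$, the matrices $J$ and $J^{-1}$ and the second derivatives of $q$ are bounded. The initial point $u_1$ is interior.

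We do not assume (1).

### 2.4 Integrating factors

An *integrating factor* is a smooth $\lambda>0$ on $\operatorname{int}\mathcal K$ such that $\lambda H=\nabla^2R$ for some $R$. The function $D=D_R(x^*\|\cdot)$ then satisfies

$$dD=\lambda\,\omega. \tag{2}$$

In thermodynamic terms, $\omega$ is heat, $D$ is entropy and $1/\lambda$ is temperature. Along the gradient flow $\dot x=-\eta Mg$ we have $\dot D=-\eta\lambda\langle g,z\rangle$. Thus the flow controls the regret weighted by $\lambda$.

A *leaf* for $x^*$ is a connected component of a level set of $D$ in $\operatorname{int}\mathcal K$. Define

$$\kappa(q)=\sup\left\{\frac{\lambda(y)}{\lambda(x)}:\ x,y\text{ lie on a common leaf for some }x^*\in\mathcal K\right\},$$

and put $\kappa(q)=\infty$ if there is no integrating factor.

To test whether $\lambda$ exists, let

$$B(v,w)=M\big((\partial_vH)w-(\partial_wH)v\big),\qquad \tau(v)=\frac{\operatorname{tr}B(v,\cdot)}{d-1}.$$

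Call a point *obstructed* if

$$B(v,w)\notin\operatorname{span}(v,w)\quad\text{for some }v,w. \tag{3}$$

This requires $d\geq3$. For bijective $q$ and $d=2$, call a point obstructed if $d\tau\ne0$ there. Both conditions are open. Lemma 4 shows that $\lambda$ exists exactly when no interior point is obstructed, and that it is unique up to scale. Hence $\kappa(q)$ is well defined.

## 3 Algorithm

> **Algorithm 1: Online Gradient Descent**
>
> Input: $u_1\in\mathcal K'$. For $t=1,\dots,T$:
> 1. Play $u_t$.
> 2. Receive the gradient $J(u_t)^\top g_t$ of $f_t\circ q$, where $g_t\in\partial f_t(x_t)$.
> 3. Set $u_{t+1}=\Pi_{\mathcal K'}\big(u_t-\eta_tJ(u_t)^\top g_t\big)$.

**Theorem 1.** *Under Assumption 1, a number $\alpha\ge 1$ is achievable if and only if $\alpha\ge\kappa(q)$. If $\kappa(q)<\infty$, the step size $\eta=T^{-2/3}$ gives, for all admissible losses,*

$$\sum_{t=1}^Tf_t(x_t)\le\kappa(q)\sum_{t=1}^Tf_t(x^*)+O(T^{2/3}),$$

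*uniformly over $x^*$ in bounded subsets of $\mathcal K$.*

*Moreover, $\kappa(q)=1$ if and only if (1) holds. If $\lambda$ exists, then $\kappa(q)\le\sup\lambda/\inf\lambda$. This bound is finite when $\mathcal K$ is compact, and is an equality when $\mathcal K=\mathbb R^d$.*

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Suppose $\kappa(q)<\infty$. For each $x^*\in\mathcal K$ and each small enough constant step size $\eta$, the total loss on any infinite sequence of clean examples is $O(\|x_1-x^*\|^2/\eta)$.*

*(b) Suppose there is no integrating factor, and let $x^*\ne x_1$ be any obstructed interior point. There are $c>0$ and an adversary using only clean examples such that $f_t(x_t)\ge c$ in every round, however the learner chooses the step sizes $\eta_t\in[0,1]$.*

**Remark.** Suppose $\mathcal K$ is compact and $\lambda$ exists, scaled so that $\inf\lambda=1$. Then the rule $\eta_t=1/(\lambda(x_t)\sqrt T)$ has regret $O(\sqrt T)$ (Section 4.2). So on compact domains the following are equivalent: an integrating factor exists, the competitive ratio is finite, the loss on clean data is bounded, and some bounded step size rule has no regret.

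The last theorem does not use Assumption 1, and OGD runs without projection.

**Theorem 3.** *Let $q:\mathbb R^m\to\mathbb R^d$ be smooth. Suppose that $J(u^*)$ has rank $d$ and that (3) holds at $u^*$. Put $x^*=q(u^*)$. There are a neighborhood $U$ of $u^*$ and constants $r_0,\eta_0,c,C>0$ with the following property. For each $u_1\in U$ with $\rho=\|x_1-x^*\|>0$, and each constant step size $0<\eta\le\eta_0$:*

*(a) some sequence of clean examples raises $\|x_t-x^*\|$ to $r_0$ within $C/(\eta\rho^2)$ rounds;*

*(b) no such sequence raises it above $C\rho$ within $c/(\eta\rho^2)$ rounds.*

### 3.1 Examples

**A radial map.** Let $q(u)=(1+s^2)u$ on the unit ball, where $s=\|u\|$. The radial and tangential eigenvalues of $H$ are $(1+3s^2)^{-2}$ and $(1+s^2)^{-2}$. Define a radial $R$ by $\nabla R(q(u))=(1+3s^2)^{-1/3}u$. Differentiating gives $\nabla^2R=\lambda H$ with

$$\lambda=(1+s^2)(1+3s^2)^{-1/3},$$

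which increases from $1$ to $2^{1/3}$.

For an interior $y\neq0$, choose $x^*$ between $0$ and $y$ with $D(0)=D(y)$. On the sphere $\|x\|=\|y\|$, the function $D$ is smallest at $y$. So every ray from $x^*$ reaches the level $D(y)$ inside $\operatorname{int}\mathcal K$, and this level set is connected. Hence $\kappa(q)=2^{1/3}$.

**Softmax.** Let $x_i=e^{u_i}/\sum_je^{u_j}$, with $n\ge3$ coordinates and $\sum_i u_i=0$. Restrict to $x_i\ge\epsilon$, where $0<\epsilon<1/n$. This constraint is convex in both $x$ and $u$. On the simplex,

$$\langle Hv,v\rangle=\sum_i\frac{v_i^2}{x_i^2}-\frac1n\Big(\sum_i\frac{v_i}{x_i}\Big)^2 .$$

The geometric mean $\lambda=\prod_ix_i^{1/n}$ satisfies $\lambda H=\nabla^2(-n\lambda)$. Hence $1<\kappa(q)\le1/(n\epsilon)$.

**Products.** Suppose $q_1\times q_2$ has an integrating factor. Then $\nabla^2R$ is block diagonal, so $R$ is a sum of functions of the two blocks. It follows that $\lambda$ depends only on the first block and also only on the second, so it is constant. Both maps therefore satisfy (1). In particular, two softmaxes, or a softmax and a bias, have $\kappa=\infty$.

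For the remaining examples, note that $B(Ma,Mb)=-[a,b]$, where

$$[a,b]=(\partial_{Ma}M)b-(\partial_{Mb}M)a$$

and $\partial_{Ma}$ is the derivative along $J^\top a$. So (3) says that $[a,b]\notin\operatorname{span}(Ma,Mb)$ for some $a,b$.

**Two-layer linear networks.** Let $x=q(W,h)=Wh\ne0$ and $d\ge3$. Then $M=\|h\|^2I+WW^\top$ and $\partial_{Ma}M=2\langle a,x\rangle I+ax^\top+xa^\top$. Therefore

$$[a,b]=\langle a,x\rangle b-\langle b,x\rangle a .$$

If (3) fails and $b\perp x$, then $M^{-1}b\in\operatorname{span}(a,b)$ for all $a\not\perp x$. Since $d\geq3$, the vector $M^{-1}b$ is parallel to $b$. Thus Theorem 3 applies unless $WW^\top$ acts as a scalar on $x^\perp$. In particular, it applies to generic networks of every width at least two.

**Matrix factorization.** Let $X=q(U)=UU^\top$ with $U$ square and invertible. For symmetric matrices $a,b$ we have $Ma=2(aX+Xa)$ and $[a,b]=4(\Omega X-X\Omega)$, where $\Omega=ba-ab$.

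Work in an eigenbasis of $X$ with $X_{11}\ne X_{22}$, and take $a=E_{11}$ and $b=I+E_{12}+E_{21}$. Then $M^{-1}[a,b]$ is a nonzero multiple of $E_{12}+E_{21}$, which is not in $\operatorname{span}(a,b)$. So Theorem 3 applies to every positive definite target that is not a multiple of the identity.

## 4 The Competitive Ratio

This section proves Theorem 1 when an integrating factor exists, together with Theorem 2(a). The remaining case is treated in Section 5.3.

### 4.1 Geometry of the leaves

**Lemma 4.** *Under Assumption 1, an integrating factor exists if and only if no interior point is obstructed. In that case $d\log\lambda=-\tau$. When $d=2$, the identity $d\omega=\tau\wedge\omega$ always holds.*

*Proof.* For a constant vector $p$, let $\theta_p=\langle Hp,\cdot\rangle$. Then $d\theta_p(v,w)=\theta_p(B(v,w))$. Since $\mathcal K$ is convex and $H$ is symmetric, $\lambda H$ is a Hessian exactly when all the forms $\lambda\theta_p$ are closed. This is equivalent to $B(v,w)=\tau'(v)w-\tau'(w)v$ with $\tau'=-d\log\lambda$. Taking traces then gives $\tau'=\tau$, and no point is obstructed.

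Conversely, suppose that $B(v,w)\in\operatorname{span}(v,w)$ always, as is automatic for $d=2$. For $v\ne0$, the map $B(v,\cdot)$ induces a map on $\mathbb R^d/\mathbb Rv$ for which every nonzero vector is an eigenvector. The induced map is therefore scalar, and its trace shows that the scalar is $\tau(v)$. By antisymmetry, $B(v,w)=\tau(v)w-\tau(w)v$. Equivalently,

$$d\theta_p=\tau\wedge\theta_p .$$

Since $\omega=\sum_i z_i\theta_{e_i}$ and $H$ is symmetric, this gives $d\omega=\tau\wedge\omega$.

Differentiating the display gives $d\tau\wedge\theta_p=0$ for all $p$, which forces $d\tau=0$ when $d\ge3$. When $d=2$, the absence of obstructed points means $d\tau=0$ by definition. So $\tau=-d\log\lambda$ for some $\lambda$, and each $\lambda\theta_p$ is closed. ∎

For the rest of this section, suppose $\lambda$ exists. Assumption 1 bounds $\tau$, so $\log\lambda$ is Lipschitz. In particular, $\lambda$ and $R$ extend to the boundary, and $\sup\lambda/\inf\lambda<\infty$ when $\mathcal K$ is compact.

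By (2), $D$ has positive derivative along rays from $x^*$. We use two consequences.

**(L1)** Every leaf other than $\{x^*\}$ is a smooth connected hypersurface transverse to these rays. By the implicit function theorem, a compact path in such a leaf can be pushed along the rays to all nearby levels.

**(L2)** Let $\chi$ bound the condition number of $H$. If the closed ball of radius $e^{\pi\chi}\|x-x^*\|$ about $x^*$ lies in $\operatorname{int}\mathcal K$, then the leaf of $x$ is its entire level set.

To see (L2), let $\gamma$ be a unit speed great circle. The function $D$ is constant along $x^*+r\gamma$ if $r'/r=-\langle H\gamma,\gamma'\rangle/\langle H\gamma,\gamma\rangle$. The right side is at most $\chi$ in absolute value. Solving this equation from $x$ for time at most $\pi$, we reach every ray within the ball. Each ray meets the level set at most once, which proves (L2).

Now take distinct interior points $x,y$. By the intermediate value theorem, some $x^*$ between them has $D(x)=D(y)$. By (L2), they share a leaf if $\mathcal K=\mathbb R^d$, or if $y$ is close enough to $x$. The first case gives $\kappa(q)=\sup\lambda/\inf\lambda$ on $\mathbb R^d$. The second shows that $\kappa(q)=1$ exactly when $\lambda$ is constant, that is, when (1) holds. This proves the last paragraph of Theorem 1.

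### 4.2 Upper bound

Put $\ell_t=\langle g_t,z_t\rangle$. By convexity, $f_t(x_t)-f_t(x^*)\le\ell_t$.

**Lemma 5.** *Suppose $\|\nabla\Psi-\mu J^{-1}z\|\le\epsilon$ on $\mathcal K'$, for functions $\Psi$ and $\mu\ge0$. Suppose also that $\nabla\Psi$ is $L$-Lipschitz on the segment $[u_t,u_{t+1}]$. Then, with $p=\eta_tJ(u_t)^\top g_t$,*

$$\Psi(u_{t+1})-\Psi(u_t)\le-\eta_t\mu(u_t)\ell_t+2\epsilon\|p\|+\tfrac32L\|p\|^2 .$$

*Proof.* Write $\Delta=u_{t+1}-u_t=-p-n$, where $n$ lies in the normal cone of $\mathcal K'$ at $u_{t+1}$. Both $\|n\|$ and $\|\Delta\|$ are at most $\|p\|$.

The curve $s\mapsto q^{-1}(x_{t+1}-sz_{t+1})$ stays in $\mathcal K'$ for $s\in[0,1]$. Hence $\langle J(u_{t+1})^{-1}z_{t+1},n\rangle\ge0$, and so $-\langle\nabla\Psi(u_{t+1}),n\rangle\le\epsilon\|p\|$. Therefore

$$\begin{aligned}\Psi(u_{t+1})-\Psi(u_t)&\le\langle\nabla\Psi(u_{t+1}),\Delta\rangle+\tfrac L2\|p\|^2\\&\le-\langle\nabla\Psi(u_t),p\rangle+\epsilon\|p\|+\tfrac32L\|p\|^2 .\end{aligned}$$

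The claim follows because $\langle J(u_t)^{-1}z_t,p\rangle=\eta_t\ell_t$. ∎

Assume $\kappa=\kappa(q)<\infty$, and scale $\lambda$ so that $\inf\lambda=1$. Since the losses are nonnegative, it suffices to find weights $\mu_t\in[1,\kappa]$ with

$$\sum_t\mu_t\ell_t\le O(T^{2/3}). \tag{4}$$

**The case $\mathcal K=\mathbb R^d$.** Take $\Psi=D\circ q\ge0$. Then $\nabla\Psi=\lambda J^{-1}z$, so Lemma 5 applies with $\epsilon=0$, $\mu=\lambda\in[1,\kappa]$ and $L=O(1+\|z_t\|)=O(1+\eta T)$. Summing bounds the left side of (4) by $O(1/\eta+\eta T+\eta^2T^2)$. This is $O(T^{2/3})$ for $\eta=T^{-2/3}$.

**The compact case.** Here $\lambda$ may exceed $\kappa$, so we rescale the potential leaf by leaf. Let $\underline\lambda(x)$ be the infimum of $\lambda$ over the leaf of $x$. Then $\mu=\lambda/\underline\lambda$ takes values in $[1,\kappa]$. By (L1), $\underline\lambda$ is upper semicontinuous away from $x^*$, so it is Borel.

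Near each interior point, $\underline\lambda$ is a function of $D$ alone. Away from $x^*$ this follows by taking $D$ as a local coordinate, and at $x^*$ it follows from (L2). Thus $dD/\underline\lambda$ is locally, almost everywhere, the differential of a Lipschitz function of $D$. These local primitives differ by constants on connected overlaps, so they patch together on the convex set $\operatorname{int}\mathcal K$. Composing with $q$ gives a Lipschitz function $\Psi$ on $\operatorname{int}\mathcal K'$ with

$$\nabla\Psi=\mu J^{-1}z\quad\text{almost everywhere.}$$

Let $w$ be a random point with a fixed smooth density, compactly supported in $\operatorname{int}\mathcal K'$. For $0<\epsilon\le\frac12$ and $u\in\mathcal K'$, put

$$\tilde u=(1-\epsilon)u+\epsilon w,\qquad \Psi_\epsilon(u)=\frac{\mathbb E\,\Psi(\tilde u)}{1-\epsilon}.$$

Then $\nabla\Psi_\epsilon(u)=\mathbb E\nabla\Psi(\tilde u)=\mathbb E[\mu(\tilde u)]\,J^{-1}z+O(\epsilon)$. This gradient is $O(1/\epsilon)$-Lipschitz, because $\nabla\Psi$ is bounded and the law of $\tilde u$ is $O(1/\epsilon)$-Lipschitz in $u$ in total variation.

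By Lemma 5, the left side of (4), with $\mu_t=\mathbb E\mu(\tilde u_t)$, is at most

$$O\big(1/\eta+\epsilon T+\eta T/\epsilon\big).$$

Taking $\eta=T^{-2/3}$ and $\epsilon=\frac12T^{-1/3}$ proves (4). ∎

**Proof of Theorem 2(a) and the Remark.** Use $\Psi=D\circ q\asymp\|z\|^2$. A clean example has $\ell_t=2f_t(x_t)\ge\|g_t\|^2$. So Lemma 5 gives

$$\Psi(u_{t+1})-\Psi(u_t)\le-\eta\ell_t\big(1-C\eta(1+\|z_t\|)\big).$$

For small $\eta$, induction shows that $\|z_t\|=O(\|z_1\|)$ and that $\Psi$ falls by at least $\eta\ell_t/2$ in round $t$. Summing proves (a).

For the Remark, take admissible losses and $\eta_t=1/(\lambda(x_t)\sqrt T)$. Lemma 5 with the same $\Psi$ gives $T^{-1/2}\sum_t\ell_t\le O(1)$. ∎

### 4.3 Lower bound

**Lemma 6.** *Suppose some $x^*\in\mathcal K$ and some closed piecewise smooth curve in $\operatorname{int}\mathcal K$ satisfy $\oint\omega_->\alpha\oint\omega_+$. Then $\alpha$ is not achievable.*

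*Proof.* First suppose that $\eta T$ is bounded along a subsequence of horizons. Pick $y\in\mathcal K\setminus\{x_1\}$ and use $f_t(x)=\epsilon\|x-y\|$. The iterates move by $O(\epsilon\eta T)$ in total. For a small constant $\epsilon$, the learner pays $\Omega(T)$ along the subsequence, while $y$ pays nothing.

Now suppose that $\eta T\to\infty$. Parameterize the preimage of the curve by a Lipschitz, piecewise smooth map $w:\mathbb R/\mathbb Z\to\mathcal K'$. Let $N=\lceil N_0/\eta\rceil$ for a large constant $N_0$.

The adversary can prescribe the next iterate exactly, by choosing

$$g_t=J(u_t)^{-\top}(u_t-u_{t+1})/\eta .$$

It leads the learner along a segment to $w(0)$ in $N$ equal steps, and then through $w(1/N),w(2/N),\dots$. For large $N_0$, all these gradients have norm at most one. They are realized by the admissible losses

$$f_t(x)=\big(\langle g_t,x-x_t\rangle+(\ell_t)_++\epsilon\big)_+ ,$$

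for which $f_t(x_t)=(\ell_t)_++\epsilon$ and $f_t(x^*)=(\ell_t)_-+\epsilon$.

We have $\eta\ell_t=-\langle J(u_t)^{-1}z_t,u_{t+1}-u_t\rangle$ and $\omega(J\dot w)=\langle J^{-1}z,\dot w\rangle$. So, over one lap, $\eta\sum\big((\ell_t)_+-\alpha(\ell_t)_-\big)$ is a Riemann sum for

$$2\delta:=\oint\omega_--\alpha\oint\omega_+>0 .$$

For large $N_0$ this sum is at least $\delta$. Since $\eta N\le 2N_0$, the average of $f_t(x_t)-\alpha f_t(x^*)$ over a lap is at least $\delta/(2N_0)-(\alpha-1)\epsilon$. This is positive for small $\epsilon$. The initial segment and the last partial lap contribute $O(1/\eta)=o(T)$. ∎

Let $\alpha<\kappa(q)$. Choose $x^*$, and points $x,y$ on one leaf with $\lambda(y)>\alpha\lambda(x)$. By (L1), for small $\epsilon>0$ we can form the following Carnot cycle.

1. Go from $x$ to $y$ within the leaf.
2. Move radially outward until $D$ has grown by $\epsilon$.
3. Return to the ray through $x$ within the new level set.
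4. Move radially inward to $x$.

By (2), $\omega$ vanishes in steps 1 and 3. Steps 2 and 4 give

$$\oint\omega_+=\frac{\epsilon}{\lambda(y)}+o(\epsilon),\qquad\oint\omega_-=\frac{\epsilon}{\lambda(x)}+o(\epsilon).$$

Lemma 6 now shows that $\alpha$ is not achievable. ∎

## 5 Instability on Clean Data

Clean examples can move the output in any direction $v$ with $\omega(v)<0$. We show that near an obstructed point, such moves can spiral away from the target.

### 5.1 Local coordinates

We treat Theorems 2(b) and 3 together. Let $u^*$ be obstructed and $x^*=q(u^*)$. Put $k=3$ if (3) holds, and $k=4$ in the planar case.

Near $u^*$, let $\pi(u)$ be the nearest point of the manifold $q^{-1}(x^*)$. The map $\pi$ is smooth, and it is constant when $q$ is bijective. Define

$$S=H(\pi(u))^{1/2},\qquad\zeta=Sz,\qquad r=\|\zeta\|,\qquad e=\zeta/r .$$

Along the manifold, the range of $J^+$ is the normal space. Hence $u-\pi=J^+(\pi)z+O(r^2)$, and

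$$\partial_v\pi=O(r\|v\|),\qquad\partial_v\zeta=Sv+O(r^2\|v\|). \tag{5}$$

Expanding $H$ about $\pi(u)$ gives, for $\|u-u^*\|\le\epsilon$,

$$\omega(v)=\langle\zeta,Sv\rangle+\beta_\zeta(Sv)+O(\epsilon r^2\|v\|). \tag{6}$$

Here $\beta$ is the fixed one-form on $\mathbb R^d$ defined by $\beta_{Sp}(Sv)=\langle(\partial_pH)p,v\rangle$, with $S$ and $\partial H$ evaluated at $u^*$. Its coefficients are homogeneous quadratics, and

$$d\beta_{Sp}(Sv,Sw)=\langle Hp,B(v,w)\rangle. \tag{7}$$

**Lemma 7.** *For each unit vector $e_0$ there exist:*

- *a compact neighborhood $\mathcal N$ of $e_0$ in the unit sphere, with smooth or empty boundary;*
- *a smooth tangent field $\xi$ on the sphere that points strictly into $\mathcal N$ along its boundary;*
- *a $C^2$ function $V$ near $u^*$ with $V=\frac12r^2+O(r^3)$ and $\partial_zV=r^2+O(r^3)$;*
- *constants $A,\epsilon>0$;*

*with the following property. Suppose $\|u-u^*\|\le\epsilon$, $r>0$ and $e\in\mathcal N$. Let $v_0=rS^{-1}\xi(e)+\sigma z$, with $\sigma$ chosen so that $\omega(v_0)=0$. Then $\sigma=O(r)$ and*

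$$\tfrac12Ar^k\le\partial_{v_0}V\le2Ar^k .$$

*Proof.* For any $\xi$, equation (6) gives $\omega(rS^{-1}\xi)=O(r^3)$ and $\omega(z)=r^2+O(r^3)$. So $\sigma=O(r)$.

*Case $k=3$.* By (3), some $p$ is $H$-orthogonal to $v$ and $w$ but not to $B(v,w)$. By (7), the restriction of $\beta$ to the unit sphere is not closed. So $\beta$ has negative integral around some small oriented circle.

If this circle misses $e_0$, deform it by a thin finger that reaches $e_0$. By Stokes' theorem, the integral changes arbitrarily little. We obtain a smooth embedded loop $\gamma:\mathbb R/\mathbb Z\to\mathbb S^{d-1}$ through $e_0$ with $\oint_\gamma\beta=-A<0$.

Choose tubular coordinates $(t,n)\in\mathbb R/\mathbb Z\times\mathbb R^{d-2}$ around $\gamma$, and let $\xi=(1,-n)$. Define $\psi(t)$ by $\psi'=\beta(\gamma')+A$. The choice of $A$ makes $\psi$ periodic. We have $(d\psi-\beta)(\xi)=A$ on $\gamma$, so this quantity lies in $[\frac34A,\frac32A]$ on a thin tube $\mathcal N=\{\|n\|\le n_0\}$.

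Extend $\xi$ and $\psi$ smoothly from $\mathcal N$ to the sphere, and put

$$V=\tfrac12r^2+r^3\psi(e).$$

The second term is homogeneous of degree three in $\zeta$, so $V$ is $C^2$. Since $Sv_0=r\xi+O(r^2)$, equation (5) gives

$$\partial_{v_0}V=\langle\zeta,Sv_0\rangle+r^3d\psi(\xi)+O(r^4).$$

Subtracting $\omega(v_0)=0$ and using (6), we get $\partial_{v_0}V=r^3(d\psi-\beta)(\xi)+O(\epsilon r^3)$. The claim follows for small $\epsilon$.

*Case $k=4$.* Now $\zeta$ is an affine coordinate on the plane, with polar coordinates $(r,\vartheta)$. Orders of forms refer to their Cartesian coefficients. Write $d\tau=A_0\,d\zeta_1\wedge d\zeta_2$ at the origin, where $A_0\ne0$. For some quadratic polynomial $\phi$ with $\phi(0)=0$,

$$\tau=-d\phi+\tfrac{A_0}2r^2d\vartheta+O(r^2).$$

We have $\omega=r\,dr+O(r^2)$, and $d\omega=\tau\wedge\omega$ by Lemma 4. So the smooth form

$$\tilde\omega=\exp(\phi)\,\omega+\tfrac{A_0}8r^4d\vartheta$$

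satisfies

$$d\tilde\omega=\tfrac{A_0}2r^3\,d\vartheta\wedge dr+\tfrac{A_0}2r^3\,dr\wedge d\vartheta+O(r^3)=O(r^3).$$

Let $V(\zeta)=\int_0^1\tilde\omega_{s\zeta}(\zeta)\,ds=\frac12r^2+O(r^3)$. The homotopy formula of the Poincaré lemma gives $dV=\tilde\omega+O(r^4)$.

Take $\mathcal N$ to be the whole circle and $\xi=\operatorname{sign}(A_0)\partial_\vartheta$. Then $\partial_{v_0}V=Ar^4+O(r^5)$ with $A=|A_0|/8$. ∎

### 5.2 Discretizing the spiral

Fix a small constant $\delta>0$. Given a vector $v=O(r)$ with $\omega(v)<0$, the adversary presents the clean example with $a=\delta Hv/r$. The loss is $\delta^2\omega(v)^2/(2r^2)$. The unprojected update is exactly

$$u'=u+sJ^+v,\qquad s=-\eta_t\delta^2\omega(v)/r^2\ge0. \tag{8}$$

In the setting of Lemma 7, define two moves:

$$\text{outward: } v=v_0-\tfrac A4r^{k-2}z,\qquad\qquad\text{inward: } v=v_0-4Ar^{k-2}z .$$

**Lemma 8.** *If $\epsilon$ and $\delta$ are small enough, both moves have the following properties for every $\eta_t\in[0,1]$.*

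1. *The loss is $\Theta(\delta^2r^{2k-2})$, and $s=\Theta(\eta_t\delta^2r^{k-2})$.*
2. *The outward move raises $V$, and the inward move lowers it, by at least $Asr^k/6$.*
3. *Each of $r$ and $V$ changes by a factor of at most two, and $\pi$ moves by $O(sr^2)$.*
4. *The direction $e$ remains in $\mathcal N$.*

*Proof.* Both moves have $-\omega(v)\asymp r^k$, which gives item 1.

By Lemma 7, $\partial_vV\ge Ar^k/5$ for the outward move and $\partial_vV\le-Ar^k$ for the inward move. Taylor's theorem gives

$$V(u')-V(u)=s\,\partial_vV+O(s^2r^2)=s\big(\partial_vV+O(\delta^2r^k)\big),$$

which proves item 2.

By (5), $\pi$ moves by $O(sr^2)$, and $\zeta'=\zeta+sr\xi(e)+O(sr^2)$. Together with the last display, this proves item 3.

Since $s=O(r)$, it also gives $e'=e+s(\xi(e)+O(r))$. The field $\xi$ points strictly inward along the compact boundary of $\mathcal N$, so item 4 holds for small $\epsilon$. ∎

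Finitely many of the sets $\mathcal N$ cover the sphere. We may therefore take all constants to be independent of the initial direction.

### 5.3 Proof of Theorem 2(b)

Choose $r_1>0$ so small that the region $\{r\le8r_1\}$ is interior to $\mathcal K$, lies within the range of Lemma 8, and has $V\in[r^2/4,r^2]$ throughout. Let $\mathcal K_0\subset\operatorname{int}\mathcal K$ be the convex hull of $x_1$ and a small closed ball about $x^*$. Choose $\delta$ small in terms of $r_1$ and $\mathcal K_0$.

*First phase.* While $r>r_1$, the adversary uses (8) with $v=-z$. Each such round has loss $\Omega(\delta^2r_1^2)$, and $s=O(\delta^2)$. The next output is

$$x-sz+O(s^2)=(1-s)x+s\big(x^*+O(s)\big).$$

So the iterates stay in $\mathcal K_0$, the projection is inactive, and $r$ at most halves in one round. If this phase never ends, we are done.

*Second phase.* Once $r\le r_1$, fix a set $\mathcal N$ containing $e$, and let $V_0$ be the current value of the corresponding $V$. Then $V_0\le r_1^2$, and $V_0$ is bounded below in terms of $r_1$ and $\|x_1-x^*\|$.

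From now on, the adversary plays outward when $V\le V_0$ and inward otherwise. By Lemma 8, $e$ stays in $\mathcal N$ and $V$ stays in $[V_0/2,2V_0]$. The projection remains inactive, and every round has loss $\Omega(\delta^2V_0^{k-1})$. ∎

**Completing Theorem 1.** Suppose there is no integrating factor. By Lemma 4, the obstructed points form a nonempty open set, so the construction above applies to some $x^*\neq x_1$. For small $\delta$, all its residuals $\langle a_t,z_t\rangle$ lie in $[-1,1]$. Replacing each square loss by the Huber loss makes it admissible and changes neither the iterates nor their losses. The learner pays $\Omega(T)$ and $x^*$ pays nothing, so no $\alpha$ is achievable. ∎

### 5.4 Proof of Theorem 3

(a) Fix a set $\mathcal N$ containing the initial direction. Play outward until $r\ge r_1$, where $r_1$ is a small constant.

We first check that the parameters stay where Lemma 8 applies. Here $k=3$, so each round raises $\sqrt V$ by $\Omega(sr^2)$ and moves $\pi$ by $O(sr^2)$. The total movement of $\pi$ is therefore $O(r_1)$. Also $\|u-\pi\|=O(r)$. By induction, $\|u_t-u^*\|\le\epsilon$ throughout, provided that $U$ and $r_1$ are small.

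Each round raises $V$ by $\Omega(\eta V^2)$ and at most doubles it. So $1/V$ falls by $\Omega(\eta)$ per round. Initially $V\asymp\rho^2$, so the process stops within $O(1/(\eta\rho^2))$ rounds. At that point $\|z\|\ge r_0$ for a constant $r_0\asymp r_1$.

(b) Let $W=\frac12r^2$, so that $W_1\asymp\rho^2$. Any clean example produces the step $J^+v$ with $v=-\eta Mg_t$. This vector has $\omega(v)=-\eta\ell_t$ and $\|v\|=O(\eta\sqrt{\ell_t})$.

By (5) and (6), $\partial_vW=\omega(v)+O(r^2\|v\|)$. So for small $\eta$, as long as the parameters stay near $u^*$,

$$W_{t+1}-W_t\le-\eta\ell_t+C_1\eta W_t\sqrt{\ell_t}+C_1\eta^2\ell_t\le-\tfrac\eta2\ell_t+C_2\eta W_t^2 .$$

Let $c_1\le1/(4C_2)$. For $t\le c_1/(\eta W_1)$, induction gives

$$W_{t+1}+\tfrac\eta2\sum_{j\le t}\ell_j\le2W_1 .$$

By Cauchy–Schwarz, the parameters travel at most $O\big(\eta\sum_{j\le t}\sqrt{\ell_j}\big)=O(\sqrt{c_1})$ in this time. For small $c_1$ and $U$, they therefore stay near $u^*$, which closes the induction. Hence $\|z_t\|=O(\rho)$ for $\Omega(1/(\eta\rho^2))$ rounds. ∎

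## 6 Conclusion

Equivalence with mirror descent is the case of a constant integrating factor. On a compact domain, a nonconstant factor costs OGD exactly the multiplicative loss $\kappa(q)$. Without a factor, OGD fails even on noiseless data.

Two questions remain open. We do not know the optimal additive term at the exact ratio when $\kappa(q)>1$. For overparameterized models we prove error amplification, but we do not determine the competitive ratio.
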